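# STOPPING A GENERALIZED BOUSSINESQ FLOW IN FINITE TIME BY A LOCALIZED HEAT SOURCE, WITHOUT BUOYANCY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the generalized Boussinesq equations in a smooth bounded domain of dimension two or three, with no buoyancy, no external forces and a uniform initial temperature. Heat then acts on the flow only through the viscosity, a smooth strictly monotone function of the temperature, bounded above and away from zero. We prove that a heat source supported in an arbitrary open set can nevertheless bring the fluid exactly to rest in finite time. For every such viscosity law, this holds for an open set of initial velocities. If the law reaches sufficiently small viscosities, it holds for every initial velocity (small, in dimension three). If the viscosity contrast is close to one, some arbitrarily small velocities cannot be stopped. The temperature is continuous, and smooth before the stopping time. The source is allowed to be singular at that time, and we show that some loss of regularity is unavoidable.

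**Key words.** Boussinesq model, temperature dependent viscosity, null controllability, bilinear control, backward uniqueness.

**AMS subject classifications.** 93B05, 76D55, 35Q30, 35B60

## 1. Introduction.

Boldrini, Fernández-Cara and Rojas-Medar [3] studied the optimal heating of a fluid whose viscosity depends on the temperature. In their model the control reaches the velocity in two ways: through the buoyancy, as in the classical Boussinesq equations, and through the viscosity. In this work we remove the first way and ask whether the second is enough to stop the fluid.

Let $\Omega\subset\mathbb R^N$, $N=2$ or $3$, be a bounded domain, and let $\omega\subset\Omega$ be open. With gravity and the external fields set to zero, the equations of [3] are

$$
\begin{cases}
u_t-\operatorname{div}(\nu(\theta)\nabla u)+u\cdot\nabla u+\nabla p=0,\qquad \operatorname{div}u=0,\\
\theta_t-k\Delta\theta+u\cdot\nabla\theta=v\quad\text{in }(0,T)\times\Omega,\\
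u=0,\quad\theta=0\quad\text{on }(0,T)\times\partial\Omega,\\
u(0)=u_0,\quad\theta(0)=0.
\end{cases}\tag{1.1}
$$

Here $u$ is the velocity, $p$ the pressure, $\theta$ the temperature, and $v$ a heat source of either sign supported in $\omega$. We normalize $\nu(0)=1$ and write $\nu_0=\inf\nu>0$, $\nu_1=\sup\nu<\infty$. The problem is to find $v$ such that

$$u(T)=0,\qquad\theta(T)=0.$$

One expects this to be impossible. The viscosity is bounded, the force produced by the control is proportional to the motion that remains, and the linearization at rest has no control on $u$ at all. We prove the following, under the hypotheses of Section 2.1.

- For every law $\nu$ and every $\omega$, an open set of initial velocities can be stopped in an arbitrarily short time, with $\nu(\theta)$ arbitrarily close to $1$ (Theorem 4.1).
- If $\nu_0$ is below a threshold depending only on $\Omega$, $\omega$ and $\nu_1$, then every initial velocity, small if $N=3$, can be stopped in finite time (Theorem 5.1). Thus what is required is the ability to make the fluid *less* viscous.
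- This fails when $\nu_1/\nu_0$ is close to $1$. Moreover, no nonzero flow is stopped by a temperature that is too regular up to time $T$ (Theorem 3.1).

The idea of the proof is as follows. We construct a flow supported in a ball of $\omega$, whose frequency becomes infinite in finite time, and which solves the Stokes equations up to a stress that is small compared with its own gradient. Fine layers of warm and cold fluid produce this stress. They also produce errors, which spread over $\Omega$ and decay far more slowly than the flow. We remove these by using the dying flow as an actuator. To enter this regime from arbitrary data, we store a remnant of the motion in small, almost inviscid pockets while the surrounding fluid slows down.

Let us comment on earlier work. Control of Boussinesq flows by heat has relied on buoyancy; see [10], [14], [25]. Recent results for the Navier–Stokes equations with one scalar control, such as [17], use an additive force or a boundary velocity. Results on bilinear parabolic control, such as [1], reach nonzero trajectories. Rest is normally excluded by backward uniqueness [2], [9], [18].

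The closest results are the counterexamples to backward uniqueness of Miller [23] and Mandache [22], which descend from Pliś [26]. From them we take the idea of passing a solution to higher and higher frequencies. They concern one specially constructed solution of a linear scalar equation with matrix coefficients, which are Hölder continuous and so more regular than ours. Here the coefficient is scalar and is varied only in $\omega$, the equations are nonlinear with no-slip walls, and the initial state is prescribed. To our knowledge, even one example of finite-time extinction was unknown for the Navier–Stokes equations with a continuous positive scalar viscosity. Stationary questions for scalar coefficients are treated in [5] and [27].

We also use the classical theory of laminates [24], the iteration of Lebeau and Robbiano [15], and a partition of unity in parameter space like that of De Lellis and Székelyhidi [8]. The last section discusses the limits of the results.

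## 2. Preliminaries and Hypotheses.

Throughout, $\Omega$ is smooth. We use the usual solenoidal spaces $H$ and $V$, the projection $P$ onto $H$, and the Stokes operator $A$, whose distinct eigenvalues are $\gamma_1<\gamma_2<\cdots$. We denote by $P_L$ the spectral projection for the eigenvalues $\le L$, and by $H_L$ its range. The $L^2(\Omega)$ norm is $\|\cdot\|$. We write $(\nabla u)_{ij}=\partial_ju_i$ and take the divergence of a matrix by rows.

The balls of radius $r$ centered at the origin of $\mathbb R^N$ and $\mathbb R^{N+1}$ are $B_r$ and $\mathcal B_r$. After a translation and a parabolic rescaling, we assume that $\overline{B_1}\subset\omega$.

We will need two known results.

**Proposition 2.1** (Carleman estimate; see [16]). *Let $O$ be a bounded open set, let $\psi\in C^\infty(\overline O)$ have no critical point in $\overline O$, and let $\varphi=e^{\kappa\psi}$ with $\kappa$ large. Then $\tau^3\|e^{\tau\varphi}y\|_{L^2(O)}^2\le C\|e^{\tau\varphi}\Delta y\|_{L^2(O)}^2$ for all $y\in C_c^\infty(O)$ and $\tau\ge\tau_0$.*

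**Proposition 2.2** ([19, Theorem 5.1], as used in [6]). *Given $c_0>0$, there are $C$ and $\alpha\in(0,1)$ such that, if $w$ is harmonic in $\mathcal B_1$ and $D\subset B_{1/2}$ has measure at least $c_0$, then*
$$\sup_{\mathcal B_{1/2}}|\nabla w|\le C\Big(\sup_{D\times\{0\}}|\nabla w|\Big)^\alpha\Big(\sup_{\mathcal B_1}|\nabla w|\Big)^{1-\alpha}.$$

For a function $\mu$ bounded between two positive constants, let $A_\mu=-P\operatorname{div}(\mu\nabla\,\cdot)$. We denote by $S_\mu$ the map from initial to final value for $w_t+A_\mu w=0$ on the time interval under consideration.

If $A_\mu u=f$, then $\|\nabla u\|+\|p\|\le C\|f\|$ for the associated pressure, and
$$-\Delta u+\nabla(p/\mu)=\mu^{-1}(f+\nabla u\,\nabla\mu)-p\mu^{-2}\nabla\mu .$$
Stokes regularity gives
$$\|u\|_{H^2}\le C(1+\|\nabla\mu\|_{L^\infty})\|A_\mu u\|.\tag{2.1}$$
By interpolation, $\|u\|_{H^2}\le C\|A_\mu u\|$ also holds with $C$ depending on $\|\nabla\mu\|_{L^4}$.

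**Lemma 2.3.** *Let $\mu$ be smooth on $[0,\tau]\times\overline\Omega$, with $|\nabla\mu|+|\mu_t|\le K$ and $K\ge1$. There is $C$, depending only on $\Omega$, $\inf\mu$ and $\sup\mu$, with the following property. If $CK^2\|\nabla u_0\|\le1$, then $u_t+A_\mu u+P(u\cdot\nabla u)=0$, $u(0)=u_0$, has a unique strong solution, and*
$$\sup_t\|\nabla u\|^2+\int_0^\tau\|A_\mu u\|^2\le CK\|\nabla u_0\|^2,$$
$$\|\nabla u(\tau)\|^2\le C(K+\tau^{-1})\|u_0\|^2,\qquad\|u(\tau)-S_\mu u_0\|\le CK^2\|\nabla u_0\|^2 .$$

*Proof.* Local existence and uniqueness are standard (see [20]). Let $Y=\int\mu|\nabla u|^2$, so that $2\int_0^\tau Y\le\|u_0\|^2$. By (2.1), $\|u\cdot\nabla u\|\le CKY^{1/2}\|A_\mu u\|$. Hence
$$Y'+\|A_\mu u\|^2\le CKY$$
as long as $KY^{1/2}$ is small. Integration and continuation give the first estimate. Integrating from a time at which $Y$ is below its mean gives the second. Finally, $\|u\cdot\nabla u\|_{L^2L^2}\le CK^2\|\nabla u_0\|^2$, and the energy inequality gives the third. □

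**Lemma 2.4.** *If $\|\mu-1\|_{L^\infty}$ is small enough, then on an interval of length $\tau$ we have $\|S_\mu z_0\|\le C\tau^{-3/4}\|A^{-1/4}z_0\|$.*

*Proof.* The kernel $(t/t')^{1/4}e^{-(t-t')}1_{t'<t}$ is bounded on $L^2(0,\infty)$. Indeed, it is dominated by a convolution kernel for $t\le2t'$ and is Hilbert–Schmidt for $t>2t'$. By spectral decomposition and scaling, the solution of $y_t+Ay=f$, $y(0)=0$, therefore satisfies
$$\|t^{1/4}A^{1/2}y\|_{L^2H}\le C\|t^{1/4}A^{-1/2}f\|_{L^2H}.$$
Let $z_t+A_\mu z=0$, $z(0)=z_0$, and take $f=P\operatorname{div}((\mu-1)\nabla z)$. After absorption,
$$\|t^{1/4}\nabla z\|_{L^2L^2}\le C\|t^{1/4}\nabla e^{-tA}z_0\|_{L^2L^2}\le C\|A^{-1/4}z_0\|.$$
Since $\|z(t)\|$ is nonincreasing, Poincaré's inequality concludes the proof. □

The next estimate is a variant of the spectral inequality of [7]. We must observe $\nabla q$ instead of $q$, because our control will be a stress. Observation of the vorticity was introduced in [13].

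**Lemma 2.5.** *Given $c_0>0$, there is $C$ such that*
$$\|q\|\le e^{CL^{2/3}}\|\nabla q\|_{L^2(D)}$$
*for all $L\ge1$, all $q\in H_L$ and all $D\subset B_{1/2}$ with $|D|\ge c_0$.*

*Proof.* The function $w(x,\sigma)=\operatorname{curl}A^{-1/2}\sinh(\sigma A^{1/2})q$ is harmonic in $\Omega\times\mathbb R$. Since $\|\operatorname{curl}\cdot\|=\|\nabla\cdot\|$ on $V$,
$$c|\sigma|\|q\|\le\|w(\sigma)\|\le e^{|\sigma|\sqrt L}\|q\|,\qquad\|w(\sigma)\|_{H^1}\le C\sqrt L\|w(\sigma)\|.$$
Take $d\in C^\infty(\overline\Omega)$ with $0<d\le1$ in $\Omega$, $d=0$ on $\partial\Omega$, and all critical points in $B_{1/4}$ (see [12]). For $h=c/\sqrt L$ with $c$ small,
$$\int_{\{d<h\}}|w(\sigma)|^2\le Ch\|w(\sigma)\|\|w(\sigma)\|_{H^1}\le\tfrac12\|w(\sigma)\|^2 .$$

Use Proposition 2.1 in $(\Omega\times(-2,2))\setminus\overline{\mathcal B_{1/4}}$ with $\psi=d-2\sigma^2$. Apply it to $w$ times a product of three cutoffs, equal to $1$ on $\{d\ge h\}$, on $\{|\sigma|\le1\}$ and outside $\mathcal B_{1/2}$, respectively. Put
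$$I=\int_{-1}^1\exp\big(2\tau e^{\kappa(h-2\sigma^2)}\big)\|w(\sigma)\|^2\,d\sigma .$$
The weight in $I$ is a lower bound for $e^{2\tau\varphi}$ on $\{d\ge h\}$ and an upper bound on $\{d\le h\}$. Consequently,
$$\tau^3I\le CL^2I+CL^2\exp\big(2\tau e^{-\kappa}+4\sqrt L\big)\|q\|^2+e^{C\tau}\|w\|_{H^1(\mathcal B_{1/2})}^2 .$$
Also $I\ge c\exp(2\tau e^{-\kappa/2})\|q\|^2$. For $\tau=C_1L^{2/3}$ with $C_1$ large, the first two terms on the right are absorbed. As $w(\cdot,0)=0$, we get $\|q\|\le e^{CL^{2/3}}\sup_{\mathcal B_{1/2}}|\nabla w|$.

Finally, $\sup_{\mathcal B_1}|\nabla w|\le e^{C\sqrt L}\|q\|$, and $|\nabla w(x,0)|=|\operatorname{curl}q(x)|\le C\|\nabla q\|_{L^2(D)}$ on a subset of $D$ of measure $c_0/2$. Proposition 2.2 gives the result. □

### 2.1. Technical Hypotheses.

**(H₁)** $\Omega\subset\mathbb R^N$, $N=2$ or $3$, is a bounded connected open set of class $C^\infty$, $\omega\subset\Omega$ is open and nonempty, and $k>0$.

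**(H₂)** $\nu\in C^\infty(\mathbb R)$, $\nu'$ never vanishes, $\nu(0)=1$, $\nu_0=\inf\nu>0$ and $\nu_1=\sup\nu<\infty$.

## 3. Setting of the Problem and Obstructions.

As in [3], velocities belong to
$$W_u=L^\infty(0,T;V)\cap L^2(0,T;H^2(\Omega))\cap H^1(0,T;H).$$
We say that $u_0\in V$ *can be stopped at time $T$* if (1.1) has a solution such that:

- $u\in W_u$ and $u(T)=0$;
- $\theta\in C([0,T]\times\overline\Omega)\cap C^\infty([0,T)\times\overline\Omega)$ and $\theta(T)=0$;
- $\theta$, and hence $v$, vanishes outside a compact subset of $\omega$.

For every $T'<T$, the source then belongs to $L^\infty(0,T';H^1_0(\omega))$, and so to the control space of [3] on $(0,T')$. The solution continues by zero after $T$.

It suffices to construct a viscosity $\mu(x,t)$ with values in a compact subset of $(\nu_0,\nu_1)$. We then set $\theta=\nu^{-1}(\mu)$ and define $v$ by the temperature equation.

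We first show what cannot be done. The arguments adapt the cone condition of [21], the Dirichlet quotient of [2], [11], and the logarithmic device of [4].

**Theorem 3.1.** *Assume (H₁)–(H₂), and let $u\in W_u$ solve the velocity equations in (1.1).*

*(i) Suppose that $\nu_1/\nu_0<\gamma_{j+1}/\gamma_j$ for some $j$. There is $\delta>0$ such that, if $\|u_0\|<\delta$ and $\|u_0\|^2<2\|P_{\gamma_j}u_0\|^2$, then $u(T)\ne0$, whatever $T$ and $\theta$ are.*

*(ii) Suppose that $u_0\neq0$ and $\theta\in L^\infty(0,T;H^2)$. If $\theta_t\in L^1(0,T;L^\infty)$, or if $N=2$ and $\theta_t\in L^2(0,T;H^1)$, then $u(T)\ne0$.*

In particular, for $N=2$ no temperature in the space $W_\theta$ of [3] stops a flow.

*Proof.* Let $\mu=\nu(\theta)$.

(i) Put $u'=P_{\gamma_j}u$, $u''=u-u'$ and $X=\|u'\|^2-\|u''\|^2$. Testing with $u'-u''$ gives
$$\tfrac12X_t=\int\mu|\nabla u''|^2-\int\mu|\nabla u'|^2+2(u\cdot\nabla u',u).$$
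Write $\nu_1\gamma_j=\bar\gamma-g$ and $\nu_0\gamma_{j+1}=\bar\gamma+g$, with $g>0$. Then
$$\tfrac12X_t\ge-\bar\gamma X+(g-C\|u\|)\|u\|^2 .$$
Since $\|u\|\le\|u_0\|$, we get $X(T)\ge e^{-2\bar\gamma T}X(0)>0$ for $\delta=g/C$.

(ii) While $u\ne0$, put $\Lambda=\|u\|^{-2}\int\mu|\nabla u|^2\ge c$ and $R=\|A_\mu u-\Lambda u\|/\|u\|$. Differentiation gives
$$\Lambda'+R^2\le\|u\|^{-2}\int\mu_t|\nabla u|^2+C\|u\|_{L^\infty}^2\Lambda .\tag{3.1}$$
In the first case, Gronwall's lemma bounds $\Lambda$.

In the second, use $\|\theta_t\|_{L^l}\le C\sqrt l\,\|\theta_t\|_{H^1}$ and $\|\nabla u\|_{L^4}\le C(\Lambda+R)\|u\|$. For $l\ge2$, the first term on the right of (3.1) is at most
$$C\sqrt l\,\|\theta_t\|_{H^1}\Lambda(1+\Lambda+R)^{4/l}.$$
With $l=2+\log(1+\Lambda+R)$, this is at most
$$C\|\theta_t\|_{H^1}\Lambda\big(2+\log(1+\Lambda)\big)+C\|\theta_t\|_{H^1}^2+R^2 .$$
Gronwall's lemma for $\log(1+\Lambda)$ again bounds $\Lambda$. Since $(\log\|u\|)'=-\Lambda$, the velocity cannot vanish. □

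## 4. Stopping with an Almost Constant Viscosity.

**Theorem 4.1.** *Assume (H₁)–(H₂), and let $0<\epsilon<\min(1-\nu_0,\nu_1-1)$. There exist $T\le\epsilon$, a nonzero $U_0\in V$, and numbers $r_0>0$, $r_1>\|\nabla U_0\|^2$, depending only on $\Omega$, $\omega$ and $\epsilon$, with the following property. If $u_0\in V$ satisfies*
$$\|u_0-cU_0\|\le cr_0,\qquad\|\nabla u_0\|^2\le cr_1\tag{4.1}$$
*for some $c\in(0,1]$, then $u_0$ can be stopped at time $T$, with*
$$|\nu(\theta)-1|\le\epsilon,\qquad\|\theta(t)\|_{L^\infty}\le C(T-t)^{1/16}.$$

Condition (4.1) holds in a neighborhood in $V$ of each $cU_0$.

The proof needs four lemmas. The first two describe the stresses that layers can produce. Let $\mathbb M$ be the space of real trace-free $N\times N$ matrices. For a unit vector $e$ and $E\in\mathbb M$, put
$$\Pi_eE=\big(Ee-(e\cdot Ee)e\big)\otimes e .$$

**Lemma 4.2.** *(i) If $E,F\in\mathbb M$ and $\Pi_eE:F=0$ for every $e$, then $E$ or $F$ is skew.*

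*(ii) There is a nonzero homogeneous polynomial $\rho\ge0$ on $\mathbb M$ with the following property. For every compact $\mathcal K\subset\{\rho>0\}$ there are unit vectors $e_1,\dots,e_r$ and smooth functions $c_0$ and $c_1,\dots,c_r>0$ of $(E,\Sigma)$, defined near $\mathcal K\times\{\Sigma\in\mathbb M:|\Sigma|\le1\}$, such that*
$$\Sigma=c_0E-\sum_{i=1}^rc_i\Pi_{e_i}E .$$

*Proof.* On the unit sphere, $\Pi_eE:F$ coincides with the quartic form
$$Q(e)=|e|^2Ee\cdot Fe-(e\cdot Ee)(e\cdot Fe).$$
The real polynomial $|e|^2$ is irreducible, and divides no nonzero trace-free quadratic form. This proves (i).

For (ii), let $M(E)=\int_{|e|=1}\Pi_eE\otimes\Pi_eE\,de$, an operator on $\mathbb M$, and set
$$\rho(E)=\big(\det E\,\det(E+E^T)\,\det M(E)\big)^2 .$$
Let $E$ be diagonal with distinct nonzero entries. If $F\in\ker M(E)$, then $F$ is skew by (i), and $Ee\cdot Fe\equiv0$ forces $F=0$. Thus $\rho\not\equiv0$.

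Now let $\rho(E)>0$, and let $F\in\mathbb M$ satisfy $F:E=0$ and $Q\ge0$. We claim that $F=0$.

Since $E$ is trace-free, any unit vector on the cone $\{e\cdot Ee=0\}$ belongs to an orthonormal basis $(f_i)$ contained in that cone. Then $E=\sum\Pi_{f_i}E$, so $\sum Q(f_i)=0$. Hence the nonnegative quartic $Q$ vanishes on this nondegenerate cone, and $Q=c(e\cdot Ee)^2$ for a constant $c$. As in (i), it follows that $J=F+cE$ is skew and that $Ee\cdot Fe\equiv0$.

If $N=3$, take $0\ne e\in\ker J$. Then $c|Ee|^2=0$, so $Q\equiv0$ and $F\in\ker M(E)=\{0\}$. If $N=2$ and $e\neq0$ lies on the cone, then $Fe$ is orthogonal to the independent vectors $e$ and $Ee$. Thus $F$ vanishes on two lines. The claim is proved.

By the claim, the convex cone generated by $\pm E$ and the $-\Pi_eE$ is all of $\mathbb M$. Finitely many generators suffice, and they still do for nearby $E$. So one finite set of directions serves for all of $\mathcal K$. Representing $\Sigma+\sum\Pi_{e_i}E$ with nonnegative coefficients, we obtain a representation of $\Sigma$ with $c_1,\dots,c_r>0$. The linear map $(c_0,\dots,c_r)\mapsto\Sigma$ is onto, so this representation extends smoothly to nearby $(E,\Sigma)$. A partition of unity finishes the proof. □

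**Lemma 4.3.** *Fix unit vectors $e_1,\dots,e_r$. Let $I=[t',t'']$ have length at most $1$, and let $w\in C^3(I\times\overline\Omega)$ with $w(t)\in V$. Let $a,b_i\in C_c^\infty((t',t'')\times\omega)$ have $C^3$ norms at most $M$, where $M\geq1$, and assume that $\delta=\|a\|_\infty+\sum\|b_i\|_\infty$ is small. Put*
$$\mathcal E=w_t+Aw-P\operatorname{div}\Big(a\nabla w-\sum b_i^2\Pi_{e_i}\nabla w\Big).$$
*For each $h\in(0,1)$ there is a smooth $\mu$, equal to $1$ outside the supports of $a$ and the $b_i$, such that $|\mu-1|\le C\delta$, $\|\mu\|_{C^1}\le CMh^{-2}$ and*
$$\|S_\mu w(t')-w(t'')\|\le C\|\mathcal E\|_{L^2(I;V')}+CM^Ch^{1/2}\|w\|_{C^3}.$$

*Proof.* Take smooth $1$-periodic functions $\varrho_i$ with disjoint supports and $\int_0^1\varrho_i^2=1$. Put $\beta_i=b_i\varrho_i(t/h)$, $\varepsilon=h^2$ and
$$\mu=1+a+\sum_i\beta_i(2+2a-\beta_i^2)^{1/2}\cos(e_i\cdot x/\varepsilon).$$
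The stated bounds on $\mu$ are clear. Below, $O(\cdot)$ includes a factor $CM^C\|w\|_{C^3}$.

At each time at most one $\beta_i$ is nonzero, and we omit its index. As a function of $\sigma=e\cdot x/\varepsilon$, the viscosity has mean $1+a$ and harmonic mean $\mu^*=1+a-\beta^2$. Let $\Theta(x,t,\sigma)$ be the periodic solution with mean zero of $\Theta_{\sigma\sigma}=\mu^*/\mu-1$. With $E=\nabla w$ and $g=Ee-(e\cdot Ee)e$, define
$$w^1=\varepsilon^2\operatorname{div}\big[\Theta(x,t,e\cdot x/\varepsilon)(g\otimes e-e\otimes g)\big].$$
This field is solenoidal and compactly supported. Moreover, $w^1_t=O(h)$ and $\nabla w^1=(\mu^*/\mu-1)\Pi_eE+O(\varepsilon)$. Therefore
$$\mu\nabla(w+w^1)=(1+a)E-\beta^2\Pi_eE+(\mu-1-a)(E-\Pi_eE)+O(\varepsilon).$$
Up to a pressure, we may replace $E-\Pi_eE$ by $Z=E-\Pi_eE-(e\cdot Ee)\mathrm{Id}$. Since $Ze=0$, the divergence of $(\mu-1-a)Z$ is $\cos(e\cdot x/\varepsilon)$ times a function that does not oscillate in $x$. It is thus $O(\varepsilon)$ in $H^{-1}$.

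With $f_i=P\operatorname{div}(b_i^2\Pi_{e_i}E)$, we have shown that
$$(\partial_t+A_\mu)(w+w^1)=\mathcal E+\sum_i(\varrho_i^2(t/h)-1)f_i+O(h)\quad\text{in }V'.$$
Let $\varsigma_i$ be a periodic primitive of $\varrho_i^2-1$, and put $w^2=-h\sum\varsigma_i(t/h)P_{1/h}f_i$. Both $\|\nabla w^2\|$ and $\|f_i-P_{1/h}f_i\|_{V'}$ are $O(h^{1/2})$. Hence
$$(\partial_t+A_\mu)(w+w^1+w^2)=\mathcal E+O(h^{1/2})\quad\text{in }V'.$$
The correctors vanish at $t'$ and $t''$, so the energy inequality gives the result. □

Next we construct the reference flow. We translate time so that the stopping time is $t=0$. For $x\in B_1$ and small $s=-t>0$, put
$$y=1-|x|^2,\qquad m=s^{-1/4},\qquad\phi=s^{-7}+m\log(1/y),$$
$$\lambda=(\phi_t+|\nabla\phi|^2)^{1/2},\qquad\xi=\nabla\phi/\lambda,\qquad W=\lambda^2e^{-\phi}.$$
Then $|\xi|\le1$, and $\lambda$ is comparable to $s^{-4}+m/y$. We write $f=\mathcal O(g)$ if
$$|\partial_t^j\partial_x^\alpha f|\le C_{j\alpha}\lambda^{2j+|\alpha|}g\quad\text{for all }j,\alpha .$$
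Derivatives of positive order of $\log\lambda$, $\xi$ and $\log m$ satisfy
$$|\partial_t^j\partial_x^\alpha(\log\lambda,\xi,\log m)|\le Cs^{-j}y^{-|\alpha|}\le Cm^{-1}\lambda^{2j+|\alpha|}.\tag{4.2}$$
In particular, on a parabolic cylinder of radius $1/\lambda$, the functions $m$, $\lambda$ and $W$ are comparable to their values at the center.

**Lemma 4.4.** *There are $s_1,\eta,c_0>0$ and smooth skew matrix fields $\Psi$, $F$ on $\{x\in B_1,\ 0<s\le s_1\}$ such that*
$$\Psi_t-\Delta\Psi=F,\qquad\Psi=\mathcal O(e^{-\phi}),\qquad F=\mathcal O(m^{-1/2}W).$$
*Moreover, with $U=\operatorname{div}\Psi$ and $E=\nabla U/W$:*

*(a) $\rho(E)\ge\eta$ on the support of $F$;*

*(b) at each time, $\rho(E)\ge\eta$ on a subset of $B_{1/2}$ of measure at least $c_0$.*

*Proof. Step 1: a superposition of waves.* For each parity class $\pi\in(\mathbb Z/2)^{N+2}$ choose a finite set $\mathcal J_\pi$ of indices, these sets being disjoint. For each index $j$ choose a unit vector $k_j$ and an element $J_j$ of a fixed basis of the skew matrices. We require two properties.

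- All the $k_j$ are linearly independent over $\mathbb Q$.
- For each $\pi$ and each basis element $J$, a polynomial of degree at most two that vanishes on $\{k_j:j\in\mathcal J_\pi,\ J_j=J\}$ vanishes on the unit sphere.

A generic choice of sufficiently many vectors has both properties.

Take $0\le\chi\in C_c^\infty(-1,1)$ with $\sum_{l\in\mathbb Z}\chi(\cdot-l)=1$. For $\iota=(l',l_0,\dots,l_N)\in\mathbb Z^{N+2}$, with parity class $[\iota]$, put
$$\chi_\iota=\chi(\log m-l')\,\chi(e^{l'/2}\log\lambda-l_0)\prod_{n=1}^N\chi(e^{l'/2}\xi_n-l_n),$$
$$\lambda_\iota=\exp(e^{-l'/2}l_0),\qquad\xi_\iota=e^{-l'/2}(l_1,\dots,l_N).$$
The $\chi_\iota$ form a partition of unity, and distinct members of one class have disjoint supports. On $\operatorname{supp}\chi_\iota$, the functions $\lambda_\iota/\lambda-1$, $\xi_\iota-\xi$, $\nabla\chi_\iota/\lambda$ and $\partial_t\chi_\iota/\lambda^2$ are $\mathcal O(m^{-1/2})$, by (4.2). Define
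$$\Psi^0=e^{-\phi}\sum_\iota\chi_\iota\sum_{j\in\mathcal J_{[\iota]}}J_j\cos\vartheta_{\iota j},\qquad\vartheta_{\iota j}=\lambda_\iota k_j\cdot x-2\lambda_\iota^2(\xi_\iota\cdot k_j)t .$$
The heat operator multiplies $e^{-\phi+i\vartheta_{\iota j}}$ by
$$\lambda_\iota^2-\lambda^2+2i\lambda_\iota k_j\cdot(\lambda\xi-\lambda_\iota\xi_\iota)+\Delta\phi=\mathcal O(m^{-1/2}\lambda^2).$$
Hence $f=(\partial_t-\Delta)\Psi^0=\mathcal O(m^{-1/2}W)$. With $\zeta_j=-\xi+ik_j$, we also have
$$E^0:=\frac{\nabla\operatorname{div}\Psi^0}{W}=\sum_\iota\chi_\iota\sum_{j\in\mathcal J_{[\iota]}}\operatorname{Re}\big(e^{i\vartheta_{\iota j}}J_j\zeta_j\otimes\zeta_j\big)+\mathcal O(m^{-1/2}).$$

*Step 2: $E^0$ is rarely degenerate.* We claim that for each $\delta>0$ there is $\eta>0$ such that, for all $(x_0,t)$ with $s$ small enough,
$$\big|\{x:|x-x_0|<1/\lambda,\ \rho(E^0(x,t))\le4\eta\}\big|\le\delta\lambda^{-N},\qquad\lambda=\lambda(x_0,t).\tag{4.3}$$
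Otherwise, take a sequence of counterexamples with $s,\eta\to0$. A subsequence of the functions $E^0(x_0+x/\lambda,t)$ converges uniformly on $B_1$ to
$$E^\infty(x)=\sum_ja_j\operatorname{Re}\big(e^{i(k_j\cdot x+\alpha_j)}J_j\zeta_j\otimes\zeta_j\big).$$
Here $\xi$ is now constant, and the $a_j\ge0$ are constant on each $\mathcal J_\pi$ and not all zero.

The analytic function $\rho(E^\infty)$ vanishes on a set of positive measure, hence everywhere. By Kronecker's theorem, the exponentials may be replaced by independent numbers $z_j$ of modulus one. Writing $\bar z_j=1/z_j$, we obtain a polynomial identity, which persists for all $z_j\in\mathbb C\setminus\{0\}$. Multiply the $z_j$ of one class with $a_j>0$ by a factor tending to infinity. By homogeneity, $\rho$ vanishes on the complex span of the matrices $J_j\zeta_j\otimes\zeta_j$ of that class.

This span is all of $\mathbb M\otimes\mathbb C$. Indeed, let $G\in\mathbb M\otimes\mathbb C$ annihilate it. By the choice of the $k_j$, we have $J\zeta\cdot G\zeta=0$ for every skew $J$ and every $\zeta=-\xi+ie$ with $|e|=1$. So all these $\zeta$ are eigenvectors of $G$. They are not contained in finitely many complex hyperplanes, so $G$ is scalar, and $G=0$. Thus $\rho\equiv0$, a contradiction.

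*Step 3: moving the error off the degenerate set.* Let $\Gamma_0$ be the heat kernel times a cutoff supported in $\{|x|<1/2,\ |t|<1/4\}$ and equal to $1$ near the origin. Then $(\partial_t-\Delta)\Gamma_0$ is the Dirac mass plus a function $\Gamma_1\in C_c^\infty$. For $i=0,1$, with $\lambda'=\lambda(x',t')$, put
$$R_ig(x,t)=\iint\lambda'^{\,N+2i}\,\Gamma_i\big(\lambda'(x-x'),\lambda'^2(t-t')\big)g(x',t')\,dx'dt'.$$
Thus $(\partial_t-\Delta)R_0g=g+R_1g$.

Fix a smooth nondecreasing $\psi$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Let
$$\beta=\big(1-\psi(\rho(E^0)/2\eta)\big)\big(1-\psi(s/s_0)\big),$$
where $s_0$ is so small that (4.3) holds for $s<3s_0$. By (4.3), the map $g\mapsto R_1(\beta g)$ has norm at most $C\delta$ for the norm $\sup|g|/(m^{-1/2}W)$. The constant is independent of $\delta$ and $\eta$.

Fix $\delta$ small and solve $g+R_1(\beta g)=-f$ by a Neumann series. As $\Gamma_1$ is smooth, $g=\mathcal O(m^{-1/2}W)$. Interior estimates for the heat equation then give $R_0(\beta g)=\mathcal O(m^{-1/2}e^{-\phi})$. For $\Psi=\Psi^0+R_0(\beta g)$ we obtain
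$$F=-(1-\beta)g,\qquad E=E^0+\mathcal O(m^{-1/2}).$$
For $s<s_0$, we have $\rho(E^0)\ge2\eta$ on $\operatorname{supp}F$. Taking $s_1$ small gives (a). Property (b) follows from (4.3) by packing $B_{1/2}$ with disjoint balls of radius $1/\lambda$. □

We extend $U$ and $F$ by zero outside $B_1$. Since $e^{-\phi}=e^{-s^{-7}}y^m$ and $m$ is large, the extensions are of class $C^3$, and their derivatives up to order three are bounded by $Cs^{-C}e^{-s^{-7}}$. Moreover, $U(t)\in V\setminus\{0\}$ and
$$U_t+AU=P\operatorname{div}F .$$
Put
$$t_n=-1/n,\qquad d_n=\exp(-n^7-n^{13/2}).$$

**Lemma 4.5.** *Let $n$ be large and let $z_0\in H$ satisfy $\|z_0\|\le d_n$. There is $\mu$ with $\mu-1\in C_c^\infty((t_n,t_{n+1})\times B_1)$ such that*
$$|\mu-1|\le Cn^{-1/16},\qquad\|\mu\|_{C^1}\le\exp(Cn^{13/2}),$$
$$\|S_\mu(U(t_n)+z_0)-U(t_{n+1})\|\le d_{n+1}/2 .$$

*Proof.* Put $L=n^9$ and $\ell=\exp(n^{49/8})$. Since $d_n\le e^{Cn^6}d_{n+1}$, it suffices to bound the final error by $\ell^{-1/8}d_n$.

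*Step 1: a stress that removes the low modes.* Let $\chi_0(x)$ be $\psi(2\rho(E(x,t_n))/\eta)$ times a fixed cutoff, equal to $1$ on $B_{1/2}$ and supported in $B_{3/4}$. On $B_{3/4}$ we have $|E_t|\le Cn^8$. So $\rho(E)\ge\eta/4$ on $\operatorname{supp}\chi_0$ for $t_n\le t\le t_n+1/L$.

Let $\chi_1(t)\ge0$ be a rescaled bump supported in the middle half of this time interval and equal to $1$ on its middle third. For $q,q'\in H_L$, put
$$F_q=\chi_1\chi_0^2\,\nabla e^{(t-t_n)A}q,\qquad\mathcal G(q,q')=\iint F_q:\nabla e^{(t-t_n)A}q' .$$
Lemmas 2.5 and 4.4(b) give $\mathcal G(q,q)\ge e^{-Cn^6}\|q\|^2$. Choose $q$ with $\mathcal G(q,\cdot)=(z_0,\cdot)$ on $H_L$, and solve
$$z_t+Az=P\operatorname{div}F_q,\qquad z(t_n)=P_\ell z_0 .$$
Testing with $e^{(t-t_n)A}q'$ shows that $P_Lz(t_n+1/L)=0$. The remaining modes decay at rate at least $L$, so
$$\|z(t_{n+1})\|\le e^{-n^7/3}d_n.\tag{4.4}$$
Stokes regularity gives, with $C_0$ independent of $n$,
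$$\|z\|_{C^4}+\|F_q\|_{C^4}\le\ell^{C_0}d_n .$$

*Step 2: realization of the stress.* The field $w=U+z$ solves $w_t+Aw=P\operatorname{div}\tilde F$, where $\tilde F=F+F_q$ is trace-free. Put $W_n=\ell^{C_0+1}d_n$, $\tau_n=\exp(-4n^{13/2})$ and
$$\tilde\chi=\psi\Big(\frac W{W_n}\Big)\,\psi\Big(\frac{8\rho(E)}\eta\Big)\,\psi\Big(\frac{t-t_n}{\tau_n}\Big)\,\psi\Big(\frac{t_{n+1}-t}{\tau_n}\Big).$$
On $\operatorname{supp}\tilde\chi$, the matrix $\nabla w/W$ is within $C/\ell$ of $E$. It therefore lies in a compact set $\mathcal K\subset\{\rho>0\}$ that is independent of $n$. On the same support, $|\tilde F|\le\kappa W$ with $\kappa=Cn^{-1/8}$.

Evaluate the functions of Lemma 4.2(ii) at $(\nabla w/W,\ \tilde F/(\kappa W))$, and set
$$a=\kappa\tilde\chi^2c_0,\qquad b_i=\tilde\chi(\kappa c_i)^{1/2}.$$
Then
$$a\nabla w-\sum b_i^2\Pi_{e_i}\nabla w=\tilde\chi^2\tilde F,\qquad|a|+|b_i|\le Cn^{-1/16}.$$
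Since $W\le Cn^8e^{-n^7}y$, we have $y\ge\exp(-n^{13/2})$ on $\operatorname{supp}\tilde\chi$. Thus $a$ and the $b_i$ are smooth and compactly supported, with $C^3$ norms at most $\exp(Cn^{13/2})$.

*Step 3: the part left out.* In Lemma 4.3 we now have $\mathcal E=P\operatorname{div}((1-\tilde\chi^2)\tilde F)$. On $\operatorname{supp}F_q$ we have $W\ge\exp(-n^7-Cn^6)\ge2W_n$, and $\tilde\chi=1$ there. By Lemma 4.4(a), $(1-\tilde\chi^2)F$ vanishes except in two sets.

The first is $\{W\le2W_n\}$, where $|F|\le W_n$. Since $W\ge e^{-(n+1)^7}y^m$ and $m\le2n^{1/4}$, this set lies in the thin shell $y\le\exp(-n^{25/4}/4)$.

The second consists of two time intervals of length $2\tau_n$, where $|F|\le n^Ce^{-n^7}$. As $25/4>49/8$, we get
$$\|\mathcal E\|_{L^2V'}\le CW_n\exp(-n^{25/4}/8)+n^Ce^{-n^7}\tau_n^{1/2}\le\ell^{-1}d_n .$$

Apply Lemma 4.3 with $h=\exp(-C'n^{13/2})$ and $C'$ large. It gives $\mu$ with the required bounds, and
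$$\|S_\mu(U(t_n)+P_\ell z_0)-U(t_{n+1})-z(t_{n+1})\|\le C\ell^{-1}d_n .$$
Finally, Lemma 2.4 gives $\|S_\mu(z_0-P_\ell z_0)\|\le Cn^{3/2}\ell^{-1/4}d_n$. Together with (4.4), these estimates prove the lemma. □

### 4.1. Proof of Theorem 4.1.

Take $n_0$ large, start at time $t_{n_0}$, and set
$$T=1/n_0,\qquad U_0=U(t_{n_0}),\qquad r_0=d_{n_0},\qquad r_1=\exp(-\tfrac32n_0^7).$$
Then $\|\nabla U_0\|^2<r_1$. We construct $\mu$ one interval at a time, so that
$$\|u(t_n)-cU(t_n)\|\le c\,d_n,\qquad\|\nabla u(t_n)\|^2\le c\exp(-\tfrac32n^7).\tag{4.5}$$
For $n=n_0$ this is (4.1).

Assume (4.5), and take $\mu$ from Lemma 4.5 with $z_0=u(t_n)/c-U(t_n)$. Lemma 2.3 applies with $K=\exp(Cn^{13/2})$. It gives a strong solution on $[t_n,t_{n+1}]$ such that
$$\|u(t_{n+1})-S_\mu u(t_n)\|\le CK^2c\exp(-\tfrac32n^7)\le c\,d_{n+1}/2,$$
$$\|\nabla u(t_{n+1})\|^2\le CKc^2n^Ce^{-2n^7}\le c\exp(-\tfrac32(n+1)^7).$$
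Thus (4.5) holds for $n+1$.

By Lemma 2.3 and (2.1), the $W_u$ norms on the successive intervals are summable. Hence $u\in W_u$, and $u$ vanishes at the final time. The viscosity equals $1$ near each $t_n$, so it is smooth before the final time. It also satisfies $|\mu-1|\le C|t|^{1/16}\le\epsilon$ if $n_0$ is large. The temperature $\theta=\nu^{-1}(\mu)$ has all the required properties. □

## 5. Stopping Arbitrary Flows.

Our main result is the following.

**Theorem 5.1.** *Assume (H₁)–(H₂). There is $\nu_*\in(0,1)$, depending only on $\Omega$, $\omega$ and $\nu_1$, such that the following holds when $\nu_0<\nu_*$. Every $u_0\in V$ for which the Navier–Stokes equations with viscosity $1$ have a global strong solution can be stopped at some finite time. This includes every $u_0\in V$ if $N=2$, and every sufficiently small $u_0\in V$ if $N=3$.*

We call $\mu$ *admissible* if it is positive and $\mu-1\in C_c^\infty((0,\tau)\times\omega)$ for some $\tau>0$. Admissible viscosities can be concatenated.

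Eigenfunctions of $A$, and the fields $e^{-tA}w_0$ with $t>0$, are smooth in $\overline\Omega$. They are also real analytic in $\Omega$, since their vorticities solve the Helmholtz or the heat equation.

**Lemma 5.2.** *Let $0\neq w_0\in H$. Every field $U_0$ given by Theorem 4.1 belongs to the closure $\mathcal R$ in $H$ of*
$$\{cS_\mu w_0:\ c>0,\ \mu\text{ admissible},\ \mu\le1\}.$$

*Proof.* The closed cone $\mathcal R$ is invariant under these operators $S_\mu$, and under their strong limits.

Let $D$ be a finite union of open balls with disjoint closures contained in $\omega$. Let $Q_D$ be the orthogonal projection onto the closure $H_D$ of the smooth solenoidal fields compactly supported in $D$. We first show that $Q_D\mathcal R\subset\mathcal R$.

Take $\mu=\delta$ in $D$ and $\mu=1$ elsewhere, on a time interval of length $\tau=\delta^{-1/2}$. This viscosity is an a.e. limit of admissible ones with values in $[\delta,1]$. By the energy inequality, the self-adjoint contraction $S=e^{-\tau A_\mu}$ is the strong limit of the corresponding operators, so it preserves $\mathcal R$.

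Let $\delta\to0$. For smooth solenoidal $\varphi$ compactly supported in $D$, the spectral theorem gives $\|\varphi-S\varphi\|^2\le\delta^{1/2}\|\nabla\varphi\|^2\to0$. For $w\perp H_D$ it gives $\tau\int\mu|\nabla S^2w|^2\le\|w\|^2$. By Poincaré's inequality in the connected set $\Omega\setminus\overline D$, every weak limit of $S^2w$ vanishes outside $D$, and so belongs to $H_D$. Thus $\|Sw\|^2=(S^2w,w)\to0$. Hence $S\to Q_D$ strongly.

On a ball with center $x_0$ and radius $r$, the projection annihilates gradients and fixes rotations about $x_0$. Taylor's formula gives, for such a ball and some $c_N>0$,
$$(Q_Dw,\varphi)=c_Nr^{N+2}\operatorname{curl}w(x_0)\cdot\operatorname{curl}\varphi(x_0)+O(r^{N+3}\|w\|_{C^2}\|\varphi\|_{C^2}).$$
Let $\mathcal R'$ be the closure of $\mathcal R$ in the dual of $C^2(\overline\Omega)$. Shrinking several balls at once, we see that $\mathcal R'$ contains the functional
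$$\varphi\mapsto\sum_ja_j\operatorname{curl}w(x_j)\cdot\operatorname{curl}\varphi(x_j)\tag{5.1}$$
for every smooth $w\in\mathcal R$, distinct points $x_j\in\omega$ and $a_j>0$.

Moreover, $\mathcal R'\cap H=\mathcal R$. Indeed, $e^{-tA}$ is bounded from $H$ to $C^2(\overline\Omega)$. By duality it maps $\mathcal R'$ into $\mathcal R$, and we let $t\to0$.

Take $w=e^{-A}w_0$. Its vorticity is nonzero on a dense set. Using Riemann sums in (5.1), we find that
$$w'=\operatorname{curl}(b\operatorname{curl}w)\in\mathcal R\quad\text{for all }0\le b\in C_c^\infty(\omega).$$
For $N=2$, the outer curl is the adjoint of the scalar curl.

At finitely many points $x_j$ with $\operatorname{curl}w(x_j)\neq0$, choose $b=1$, $\nabla b=0$ and arbitrary Hessians $G_j$. Up to a term independent of $G_j$, the value $\operatorname{curl}w'(x_j)$ equals
$$(G_j-\operatorname{tr}G_j\,\mathrm{Id})\operatorname{curl}w(x_j)\ \text{ if }N=3,\qquad-\operatorname{tr}G_j\operatorname{curl}w(x_j)\ \text{ if }N=2 .$$
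These values can therefore be prescribed at will. Applying (5.1) to $w'$, we see that $\mathcal R'$ contains $\varphi\mapsto\sum Z_j\cdot\operatorname{curl}\varphi(x_j)$ for arbitrary $Z_j$.

By construction, $U_0$ is the curl of a $C^1$ potential supported in $\overline{B_1}$. A last passage to Riemann sums gives $U_0\in\mathcal R$. □

The lower bound of the viscosity in Lemma 5.2 depends on $w_0$. The next lemma removes this dependence.

**Lemma 5.3.** *Given $0\neq w_0\in H$ and $\epsilon>0$, there is an admissible $\mu$ with $|\mu-1|\le\epsilon$ and $P_{\gamma_1}S_\mu w_0\ne0$.*

*Proof.* Suppose not. Replacing $w_0$ by $e^{-A}w_0$, we may assume that $w^0=e^{-tA}w_0$ is smooth for $t\ge0$. For $b\in C_c^\infty((0,1)\times\omega)$ and a unit vector $e$, solve
$$w^1_t+Aw^1=-P\operatorname{div}(b^2\Pi_e\nabla w^0),\qquad w^1(0)=0 .$$
Apply Lemma 4.3 to $w^0+\delta w^1$, with $a=0$, $b_1=\sqrt\delta\,b$ and $h$ small. We obtain admissible viscosities with $|\mu-1|\le C\sqrt\delta$ and
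$$S_\mu w_0=w^0(1)+\delta w^1(1)+O(\delta^2).$$
Hence, for a first eigenfunction $\varphi$,
$$0=(w^1(1),\varphi)=\int_0^1\!\!\int_\omega e^{-\gamma_1(1-t)}b^2\,\Pi_e\nabla w^0:\nabla\varphi .$$
Since $b$ and $e$ are arbitrary, Lemma 4.2(i) shows that at each point of $\omega$ one of $\nabla w^0(1/2)$ and $\nabla\varphi$ is skew. By analyticity, one of the two fields is a rigid motion in $\Omega$. The boundary condition makes it zero, a contradiction. □

### 5.1. Proof of Theorem 5.1.

Let $\epsilon=\frac12\min(\frac12,\nu_1-1)$, and take $U_0$, $r_0$, $r_1$ from Theorem 4.1. For each unit vector $\varphi$ of the first eigenspace, Lemma 5.2 gives an admissible $\mu\le1$ and $c'>0$ with $\|c'S_\mu\varphi-U_0\|<r_0$. The same pair works in a neighborhood of $\varphi$ in $H$. By compactness, finitely many pairs suffice. Let $\nu_*\in(0,1/2]$ be a lower bound for these viscosities.

Let $0\ne w_0\in H$. Apply Lemma 5.3, and then keep $\mu=1$ until the normalized solution enters one of these neighborhoods. Then use the corresponding viscosity. We obtain an admissible $\mu$, with values in $[\nu_*,1+\epsilon]\subset(\nu_0,\nu_1)$, and $c'>0$ such that
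$$\|c'S_\mu w_0-U_0\|<r_0 .\tag{5.2}$$

Now let $u_0\ne0$ be as in the theorem, and begin with $\theta=0$. By the energy equality, the solution is small in $V$ at some time. Lemma 2.3 then gives $\int_0^\infty\|u\|_{H^2}^2<\infty$. By (3.1), the solution never vanishes and $\|\nabla u\|/\|u\|$ stays bounded. So there are times $T_j\to\infty$ such that
$$\delta_j=\|u(T_j)\|\to0,\qquad\|\nabla u(T_j)\|\le C\delta_j,\qquad u(T_j)/\delta_j\to w_0\ne0\ \text{ in }H .$$

Starting at time $T_j$, use the viscosity of (5.2), whose duration is $\tau$. For $j$ large, Lemma 2.3 gives a strong solution with
$$u(T_j+\tau)=\delta_j\big(S_\mu w_0+o(1)\big)\ \text{ in }H,\qquad\|\nabla u(T_j+\tau)\|^2\le C\delta_j^2 .$$
Thus $u(T_j+\tau)$ satisfies (4.1) with $c=\delta_j/c'$ when $j$ is large. The temperature is zero at that time, and Theorem 4.1 stops the flow. □

## 6. Extensions and Remarks.

The proof of Theorem 4.1 uses $\nu$ only near $0$, so $\nu'(0)\neq0$ is enough when $\epsilon$ is small. That theorem shows that backward uniqueness fails for the Navier–Stokes equations with a continuous scalar viscosity, even one that is arbitrarily close to a constant and equal to it outside an arbitrarily small ball.

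For $N=3$, a Leray–Hopf solution with large data eventually becomes strong and small. Theorem 5.1 applies from then on, so such a solution can also be stopped.

The time in Theorem 5.1 cannot be prescribed. If $u(T)=0$ and $\varphi$ is a smooth solenoidal test field, the energy equality gives
$$|(u_0,\varphi)|\le(\nu_1T)^{1/2}\|u_0\|\|\nabla\varphi\|+T\|u_0\|^2\|\nabla\varphi\|_{L^\infty}.$$
This bounds $T$ from below for each $u_0\neq0$.

Our temperatures oscillate extremely fast near the stopping time, and we do not claim that the sources are square integrable up to that time. Whether a flow can be stopped with finite cost $\iint|v|^2$, the cost used in [3], remains open. For $N=3$ we do not know whether the class $W_\theta$ already excludes stopping. We have not determined the critical range of viscosities between Theorems 3.1(i) and 5.1. Finally, we have used the stress $\nu(\theta)\nabla u$ of [3]; the symmetric stress would require a different version of Lemmas 4.2–4.4.
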